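\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\Fid}{\bar{\mathrm{F}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\title{Sequential decoding of black-box scramblers\\ and the cutoff rate of a quantum channel}
\author{Claude}
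\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known decoders for quantum information encoded by a generic unitary have exponential cost. We show that this cost can be avoided when the message enters the scrambler gradually. In our setting, a memory starts out maximally entangled with the receiver. In each step it absorbs $k$ message qubits and $b$ halves of ebits, undergoes an independent random unitary, and emits qubits into a known memoryless channel. The decoder calls the unitaries, their inverses, conjugates and transposes as black boxes, and may address the steps in superposition. Let $H_\beta$ be the sandwiched R\'enyi entropy of the uniform channel input conditioned on the environment. For Pauli-invariant $2$-designs and a memory of at least logarithmic size, we construct a decoder that recovers $m$ steps of the message, given $O(\log m)$ further outputs, with $O(m^{\beta/(2\beta-2)})$ calls whenever $k-b<H_\beta$ and $1<\beta\le2$. The cost is therefore polynomial below the coherent information $H_1$, and linear below the collision entropy $H_2$. Conversely, for Haar-random unitaries and a sufficiently large memory, every decoder needs $m^{1+\Omega(1)}$ calls when $k-b>H_2$. In this model, the collision entropy of the decoupling theorem is thus the quantum counterpart of the cutoff rate of sequential decoding, for every noise channel. For Pauli and erasure noise and encoders without ancillas, we determine the exact exponent of $m$ at all rates below $H_1$.
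\end{abstract}

\section{Introduction}

A generic unitary is a good quantum encoder. By the decoupling theorem, it protects quantum information at rates up to the coherent information of the noise~\cite{HHWY,DBWR}. The same fact underlies the Hayden--Preskill model of information leaving a black hole~\cite{HP}. Decoupling shows that a decoder exists, but it does not bound the cost of running one.

Yoshida and Kitaev (YK) constructed a decoder for the Hayden--Preskill model that uses the scrambling unitary only as a black box~\cite{YK}. Its number of calls is independent of the size of the black hole and exponential in the size of the message. Utsumi and Nakata extended the construction to arbitrary encoders and noise~\cite{UN}. Their generalized YK and Petz-like decoders succeed whenever decoupling holds, again at exponential cost. Exponential query lower bounds have since been proved for the Uhlmann transformation~\cite{UNWT} and for decoding problems defined by one Haar-random unitary~\cite{CM,WX}. Efficient decoders are known for codes with algebraic structure, such as polar codes over certain channels~\cite{Renes,MPPR}, but generic dynamics has no such structure.

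Classical coding theory met a similar obstacle with random block codes, and one answer was to feed the message into the encoder a few bits at a time. The resulting random tree codes can be decoded by a backtracking search, called sequential decoding~\cite{Wozencraft,Fano}. The work per symbol is bounded on average below a \emph{cutoff rate}, which is generally smaller than the capacity, and unbounded above it~\cite{Savage,JB,Arikan}. We ask the corresponding question: \emph{at what rates can a stream of quantum information be recovered efficiently from a generic scrambler, under arbitrary noise?}

The classical method does not carry over directly. The receiver has one copy of a quantum state, and the tests for different hypotheses do not commute. Measuring whether a guess was wrong can destroy the entanglement on which all later guesses rely. A converse, in turn, has to cover every quantum algorithm that calls Haar-random unitaries.

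In this paper, we answer the question in the black-box model. Let $k-b$ be the number of qubits sent minus the number of ebits spent in each step, and let $m$ be the number of steps to be decoded. For unitaries drawn from Pauli-invariant $2$-designs, with memory and delay at least logarithmic in $m$, we construct a decoder that needs polynomially many calls whenever $k-b$ is below the coherent information of the uniform input. It needs only $O(m)$ calls when
\begin{equation}\label{eq:cutoff}
 k-b<H_2(C'|E),
\end{equation}
where the right-hand side is the conditional collision entropy of the Choi state of the complementary channel. When the inequality is strictly reversed, the unitaries are Haar random, and the memory is large, we prove that $m^{1+\Omega(1)}$ calls are necessary. Condition~\eqref{eq:cutoff} is exactly the condition under which the second-moment bound of the decoupling theorem decays. That bound is usually treated as an intermediate estimate, to be improved by smoothing. Our results show that it locates a computational threshold. We also find the exact polynomial degree above this threshold for Pauli and erasure noise, when the encoder uses no ancillas.

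Our decoder starts, as in~\cite{YK,UN}, from a complex-conjugate copy of the encoder. We replace amplitude amplification by a quantum walk on the tree of possible teleportation outcomes. The walk draws on the electric-network method~\cite{Belovs} and on quantum backtracking~\cite{MontanaroBT}, and its parts are composed with the transducers of Belovs, Jeffery and Yolcu~\cite{BJY}. The new ingredient is a choice of operator-valued weights under which an episode of strong noise is paid for only locally, without ever being measured. The lower bounds are in the spirit of the adversary method~\cite{Ambainis}. They rest on an integration by parts over the unitary group along low-rank directions.

Two earlier appearances of R\'enyi entropies are related to ours. Quantum search for a classical key with a known prior~\cite{MontanaroAdv} has a cost governed by the entropy of order $2/3$~\cite{GMN}, and $2/3$ is the order dual to $2$. R\'enyi coherent informations also govern the worst-case rates of entanglement distillation from polynomially many copies of a large state~\cite{URTL}.

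Section~\ref{sec:pre} describes the setting and the tools. Section~\ref{sec:main} presents the decoder and the theorems, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:sum} lists open questions.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

Superscripts indicate systems, and a primed system is a copy of the unprimed one. We write $\ket\Phi$ for the maximally entangled state and $\pi$ for the completely mixed state. Conjugates and transposes refer to the computational basis. Pauli operators are Hermitian tensor products of $\bI,X,Y,Z$. The normalized trace is $\tr$, and logarithms have base $2$. A $2$-design is \emph{Pauli invariant} if right multiplication by any Pauli operator preserves it. The Haar measure and the uniform distribution on the Clifford group are examples~\cite{DCEL}.

\subsection{Our setting}

Fix integers $k\ge1$ and $b,f\ge0$, and put $c=k+b+f$. The noise is a known channel $\cN^{C\to D}$ from $c$ qubits to a finite-dimensional system, with Stinespring isometry $V_\cN^{C\to DE}$.

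The scrambler has a memory $M$ of $n$ qubits, initially in the state $\ket\Phi^{MM'}$. Step $j=1,\dots,L$ proceeds as follows.
\begin{enumerate}
\item The input $I_j=A_jB_jF_j$, whose parts have $k$, $b$ and $f$ qubits, arrives in the state $\ket\Phi^{A_jR_j}\ket\Phi^{B_jB_j'}\ket0^{F_j}$. Here $A_j$ is the message and $R_j$ is its reference.
\item A unitary $U_j$ maps $MI_j$ to $MC_j$. The $U_j$ are random and independent.
\item The system $C_j$ passes through $\cN$ and becomes $D_j$.
\end{enumerate}
The receiver holds $M'$ and all $B'_j$ and $D_j$, and never obtains $M$. A decoder for the first $m\le L$ steps outputs $R'_1\cdots R'_m$. We write $\Fid$ for the squared fidelity of the resulting state with $\bigotimes_{j\le m}\ket\Phi^{R_jR'_j}$, averaged over $U=(U_1,\dots,U_L)$.

The decoder depends on $U$ only through \emph{calls}. One call applies $U_j$, $U_j^\dag$, $U_j^*$, $U_j^\sT$ or the identity to $n+c$ qubits, where $j$ and the type are read from a quantum control register. We denote the number of calls by $T$. Unless stated otherwise, implied constants depend only on $\cN,k,b,f$ and the R\'enyi order $\beta$.

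\subsection{Decoupling and R\'enyi entropies}

Let $\ket\rho^{C'DE}=V_\cN\ket\Phi^{CC'}$. For $S=D$ or $E$, the sandwiched conditional entropy is
\begin{equation}
 H_\alpha(C'|S)=\sup_{\sigma^S}\frac1{1-\alpha}\log\Tr\Big[\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho^{C'S}\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\Big],
\end{equation}
where $\sigma$ ranges over full-rank states. For $\alpha\ge1/2$, it is additive under tensor products and is continuous and non-increasing in $\alpha$. At $\alpha=1$ it is the von Neumann conditional entropy~\cite{Tomamichel}. We abbreviate $H_\beta=H_\beta(C'|E)$. The duality relation~\cite{MDSFT,Beigi} reads
\begin{equation}\label{eq:dual}
 H_\beta=-H_\alpha(C'|D),\qquad 1/\alpha+1/\beta=2.
\end{equation}
In particular, $H_1$ is the coherent information of $\cN$ for the input $\pi$. With $\beta>1$ and the same $\alpha$, the Petz version of this quantity is
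\begin{equation}\label{eq:petz}
 \bar H_\beta=-\sup_{\sigma^D}\frac1{1-\alpha}\log\Tr\big[(\rho^{C'D})^\alpha\sigma^{1-\alpha}\big].
\end{equation}

For comparison, suppose that the inputs of $m$ steps were encoded together by one Haar-random unitary. The decoupling theorem~\cite{DBWR} then bounds the average trace-norm distance of the reference and the environment from a product state by $2^{-m(H_2-k+b)/2}$. Smoothing improves the threshold from $H_2$ to $H_1$.

\subsection{Spreading of Pauli operators}

An average of degree two in each $U_j$ and each $U_j^*$ is the same for all $2$-designs. We evaluate such averages on the Clifford group.

\begin{lemma}[Spreading]\label{lem:spread}
Let $W=U_u\cdots U_1$, with independent uniformly random Clifford unitaries $U_j$. Let $P$ be a Pauli operator on $I_1\cdots I_u$ that is not the identity on $I_1$. Up to sign, $WPW^\dag$ is a Pauli operator on $MC_1\cdots C_u$ whose distribution is within total variation distance $u4^{-n}$ of uniform.
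\end{lemma}

\begin{proof}
Each $U_j$ sends a non-identity Pauli operator on $MI_j$ to a uniformly random non-identity one on $MC_j$. Couple this process with one that draws an independent uniform Pauli operator on $MC_j$ in each step. The two agree until a draw is the identity on $M$, which has probability $4^{-n}$ per step.
\end{proof}

\subsection{Transducers}

Consider a unitary $SO$ on a direct sum $\cP\oplus\cL$ of a public and a private space, where $O$ is the identity on $\cP$. Following~\cite{BJY}, we say that $SO$ \emph{transduces} $\xi\in\cP$ to $\xi'\in\cP$ with \emph{cost} $\|v\|^2$ and \emph{error} $\varepsilon$ if a catalyst $v\in\cL$ satisfies
\begin{equation}
 \|SO(\xi\oplus v)-\xi'\oplus v\|\le\varepsilon .
\end{equation}
The spaces may include systems on which no operator acts. An ordinary gate is a transducer with $\cL=0$. Any unitary $G$ can also be placed in $O$ at cost $\|\xi\|^2$: let $\cL$ be a copy of $\cP$, let $O$ apply $G$ to $\cL$, let $S$ swap the copies, and take $v=\xi$. We use the following form of the composition and implementation results of~\cite{BJY}.

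\begin{lemma}[Implementation of transducers]\label{lem:trans}
Suppose that, for $j=1,\dots,J$, the unitary $S_jO_j$ on $\cP\oplus\cL_j$ transduces $\xi_{j-1}$ to $\xi_j$ with catalyst $v_j$ and error $\varepsilon_j$. For every $N$, there is a circuit, independent of these vectors, that makes $N$ controlled uses of $\bigoplus_jO_j$ and of each $S_j$, and maps $\xi_0$ to within distance
\begin{equation}\label{eq:trans}
 2\Big(\frac1N\sum_j\|v_j\|^2\Big)^{1/2}+\sqrt N\sum_j\varepsilon_j
\end{equation}
of $\xi_J$.
\end{lemma}

\begin{proof}
On $\cP\oplus\bigoplus_j\cL_j$, the operator $O_j$ commutes with $S_i$ for $i\ne j$. Hence $S_J\cdots S_1\bigoplus_jO_j$ transduces $\xi_0$ to $\xi_J$ with catalyst $v=\bigoplus_jv_j$ and error $\varepsilon=\sum_j\varepsilon_j$. Spread $\xi_0$ uniformly over $N$ copies of $\cP$. Apply this unitary to each copy in turn, always with the same private space, and then undo the spreading. If the private space initially held $v/\sqrt N$, the result would be within $N\varepsilon/\sqrt N$ of $\xi_J\oplus v/\sqrt N$. Removing the catalyst from the input and the output adds at most $2\|v\|/\sqrt N$.
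\end{proof}

\section{Main results}\label{sec:main}

We construct the decoder in Section~\ref{sec:dec}, state the lower bounds in Section~\ref{sec:low}, and combine them for particular channels in Section~\ref{sec:ex}.

\subsection{Sequential decoder}\label{sec:dec}

\subsubsection{Reduction to finding a path}\label{sec:red}

Let $\cG$ be the set of Pauli operators on $ABF$ that are arbitrary on $A$, the identity on $B$, and diagonal on $F$. Its size is
\begin{equation}
 q=2^{2k+f}=2^{c+k-b}.
\end{equation}
The receiver completes $B'_j$ to a copy $I'_j=A'_jB'_jF'_j$ of the input. To do so, it prepares $\ket\Phi^{A'_jR'_j}$ and a uniformly random basis state $\ket{z_j}^{F'_j}$.

The action of $U_j$ on $\ket0^{F_j}$ equals that of $U_jX^{z_j}$ on $\ket{z_j}^{F_j}$. By Pauli invariance, $U_jX^{z_j}$ is distributed as $U_j$ and is independent of $z_j$. The receiver can simulate calls to it, so we rename it $U_j$ and make no other use of $z_j$. Averaged over $z_j$, the state of $F_jF'_j$ is a uniform mixture of the states $P^{F'_j}\ket\Phi$ with $P$ a diagonal Pauli operator. For the message we use the teleportation identity
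\begin{equation}
 \ket\Phi^{AR}\ket\Phi^{A'R'}=2^{-k}\sum_P P^{A'}\ket\Phi^{AA'}\otimes(P^*)^{R'}\ket\Phi^{RR'} .
\end{equation}
A Bell measurement on $RR'$ commutes with all operations on the other systems. We may therefore assume that those systems are in the state
\begin{equation}
 \psi_x=V_\cN^{\otimes L}\,U_L\cdots U_1\,x^{I'}\,\ket\Phi^{MM'}\bigotimes_j\ket\Phi^{I_jI'_j}
\end{equation}
for a random $x\in\cG^L$ that is independent of $U$. A receiver who finds the first $m$ entries of $x$ can correct $R'_1\cdots R'_m$. Thus $\Fid$ is at least the probability of finding them.

We group the steps into blocks of constant length $p$, and from now on $x_i\in\cG^p$ denotes the $i$th block of $x$. For a guess $y\in\cG^p$, let $G_{i,y}$ apply $y$ to the systems $I'$ of block $i$, and then apply $U_j^*$ to $M'I'_j$ for the steps $j$ of that block in order. We identify $I'_j$ with $C'_j$. Since $U\otimes U^*$ fixes $\ket\Phi$, correct guesses for the first $i$ blocks leave every $C'_jD_jE_j$ in those blocks in the state $\ket\rho$. After a wrong guess, the later systems $C'_j$ are scrambled.

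\subsubsection{Construction of the sequential decoder}

Let $\beta\in(1,2]$ satisfy $k-b<H_\beta$, and put $s=1-1/\beta$. By continuity, there is $t\in(s,2s)$ with $k-b<H_{1/(1-t)}$. Fix a power of two $\lambda$ with $\lambda^{t-s}\ge256$, and put $\theta=1/(2\lambda^2)$. In Section~\ref{sec:tests} we find a constant $p$ and an operator $h$ on $(C'D)^{\otimes p}$ with
\begin{equation}\label{eq:h}
 0<h\le\bI,\qquad q^p\Tr_{C'}[\pi^{C'}h]\le\theta\,\bI,\qquad \Tr[\rho^{\otimes p}h^{-t}]\le2 .
\end{equation}
This operator is rarely small after correct guesses, and is small on average after a wrong one.

The blocks are decoded in order, looking $w=O(\log(m/\delta))$ blocks ahead, where $\delta$ is the target error. To describe one stage, we number the blocks so that the current one is block~$1$. Let $\cH_0$ be the space of all existing registers, and let $\cH_\ell$ have $\ell$ additional registers holding guesses. We call $\ell$ the level. The map that tries all guesses for block $\ell$ is
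\begin{equation}
 \sE_\ell=\sum_{y\in\cG^p}\ket y\otimes G_{\ell,y}:\ \cH_{\ell-1}\to\cH_\ell ,
\end{equation}
and $W_\ell=q^{-p/2}\sE_\ell$ is an isometry. Let $h_i$ be $h$ acting on block $i$, and put $\bar h_\ell=h_1\cdots h_\ell$ and $\bar h_0=\bI$. For a number $r>0$, called the scale, define the commuting weights
\begin{equation}\label{eq:weights}
 r_0=r,\qquad r_\ell=\lambda^{-\ell}\bar h_\ell^{-1}\quad(1\le\ell\le w),\qquad
 \kappa_\ell=r^{-1/2}\lambda^{\ell/2}\bar h_\ell\quad(0\le\ell<w).
\end{equation}
In the language of electric networks, the $r_\ell$ are resistances on the tree of guesses. The $\kappa_\ell$ set the price of current and voltage at each level.

The \emph{walk at scale $r$} is the following transducer $SO$. Its public space has components $o_\ell\in\cH_\ell$ for $0\le\ell\le w$. Its private space has components $(u_{\ell-1},v_\ell)\in\cH_{\ell-1}\oplus\cH_\ell$ for $1\le\ell\le w$. On each such pair, $O$ acts as
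\begin{equation}\label{eq:O}
 (u,v)\mapsto\big(W_\ell^\dag v,\ W_\ell u+(\bI-W_\ell W_\ell^\dag)v\big).
\end{equation}
It fixes $(W_\ell^\dag v,v)$ and negates $(-u,W_\ell u)$. On each triple $(o_\ell,v_\ell,u_\ell)$, the operator $S$ fixes the subspace
\begin{equation}\label{eq:S}
 \big\{\big(r_\ell^{1/2}\xi,\ q^{p/2}\kappa_{\ell-1}^{-1/2}\xi,\ \kappa_\ell^{-1/2}\xi\big):\xi\in\cH_\ell\big\}
\end{equation}
and negates its orthogonal complement. The entries $v_0$ and $u_w$ are omitted. Only $O$ depends on $U$.

A stage starts at level $0$ and has three parts.
\begin{enumerate}
\item Make $w$ sweeps through the powers of two $r\in[\lambda^{-1},\lambda^w]$. For each $r$, controlled on all earlier flags of this stage being zero, apply the walk at scale $r$ and then flip a fresh flag qubit if the level is not $0$.
\item If the level is not $0$, copy the first guess to an output register. Then run the operations of part~1 in reverse order.
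\item Apply $G_{1,y}$, where $y$ is the content of the output register.
\end{enumerate}
The \emph{sequential decoder} implements the sequence of $\lceil m/p\rceil$ stages by Lemma~\ref{lem:trans}, with the unitaries of part~3 also placed in $O$. It then reads the output registers and corrects $R'$.

\begin{theorem}[Performance of the sequential decoder]\label{thm:up}
Let $\beta\in(1,2]$ and suppose that $k-b<H_\beta$. There is a constant $K$ such that the following holds for all $m\ge2$ and $\delta\in(0,1)$. Let the $U_j$ be drawn from Pauli-invariant $2$-designs, and let
\begin{equation}
 n\ge K\log(m/\delta),\qquad L\ge m+K\log(m/\delta).
\end{equation}
Then the sequential decoder achieves $\Fid\ge1-\delta$ with
\begin{equation}
 T\le\frac K\delta\Big(\frac m\delta\Big)^{\beta/(2\beta-2)}
\end{equation}
calls and $\mathrm{poly}(m/\delta)$ further one- and two-qubit gates. It calls only $U_j^*$ and $U_j^\sT$.
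\end{theorem}

For $\beta=2$ and fixed $\delta$, the number of calls is linear in $m$. Since $H_\beta\to H_1$ as $\beta\to1$, it is polynomial whenever $k-b<H_1$. It does not depend on $n$. In contrast, the Viterbi decoder for stabilizer convolutional codes~\cite{OT} has a cost exponential in the size of the memory. If the $U_j$ have polynomial-size circuits, then so does the whole decoder. For $b=0$, the only entanglement required is that of the initial memory, and $O(\log(m/\delta))$ ebits suffice.

\subsection{Lower bounds on the number of calls}\label{sec:low}

The next theorem applies to all decoders. They may use all four types of call and unlimited computation between calls.

\begin{theorem}[Cutoff rate]\label{thm:cut}
Let the $U_j$ be Haar random.
\begin{enumerate}
\item[(i)] There is a constant $K$ such that, for all $L\ge m\ge2$, all $T$, and all sufficiently large $n$, every decoder with $T$ calls has $\Fid\le K(m^{-1/2}+T/m)$.
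\item[(ii)] Suppose that $k-b>H_2$. There is $\eta>0$ such that, for all sufficiently large $m$, all $L\ge m$, and all sufficiently large $n$, every decoder with at most $m^{1+\eta}$ calls has $\Fid\le m^{-\eta}$.
\end{enumerate}
\end{theorem}

Thus, for a large memory and any fixed target fidelity in $(0,1)$, the optimal number of calls is $\Theta(m)$ below $H_2$ and at least $m^{1+\eta}$ above it. Without ancillas, we can also bound the degree of the polynomial.

\begin{theorem}[Cost above the cutoff rate]\label{thm:deg}
Let the $U_j$ be Haar random, let $f=0$, and suppose that $k-b>\bar H_\beta$ for some $\beta>1$. There is $\eta>0$ such that, for all sufficiently large $m$, all $L\ge m$, and all sufficiently large $n$, every decoder with at most $m^{\beta/(2\beta-2)+\eta}$ calls has $\Fid\le m^{-\eta}$.
\end{theorem}

\subsection{Application to concrete noise models}\label{sec:ex}

Take Haar-random unitaries and $L=2m$. Define the \emph{decoding exponent} as the infimum of those $e$ for which $m^e$ calls suffice to achieve $\Fid\ge1/2$, for all sufficiently large $m$ and then all sufficiently large $n$. By Theorems~\ref{thm:up} and~\ref{thm:cut}(i), it equals $1$ whenever $k-b<H_2$.

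A \emph{heralded Pauli channel} applies a Pauli operator $Q$ and reveals a classical label $u$, with joint probability $P(u,Q)$. For these channels, the traces optimized in $H_\alpha(C'|D)$ and in Eq.~\eqref{eq:petz} are concave in $\sigma$. They are also invariant under Pauli conjugations of $\sigma$ and under phases on the label. We may therefore take $\sigma$ to be $\pi$ times a distribution on the label. Such a state commutes with $\rho^{C'D}$, and H\"older's inequality gives
\begin{equation}\label{eq:pauli}
 H_\beta=\bar H_\beta=c-\frac1s\log\sum_u\Big(\sum_QP(u,Q)^{\frac1{1+s}}\Big)^{1+s},\qquad s=1-\frac1\beta .
\end{equation}
This function of $\beta$ is analytic and non-increasing, so it is strictly decreasing unless it is constant. Applying Theorems~\ref{thm:up} and~\ref{thm:deg} at orders on either side of $\beta$ gives the following.

\begin{corollary}[Exact exponent]
Let $\cN$ be a heralded Pauli channel, let $f=0$, and suppose that $H_2\le k-b<H_1$. Then the decoding exponent is $\beta/(2\beta-2)$, where $\beta\in(1,2]$ is the unique solution of $H_\beta=k-b$.
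\end{corollary}

\begin{itemize}
\item \emph{Independent Pauli noise.} With single-qubit error probabilities $p_0,\dots,p_3$, the cutoff rate per qubit is $H_2/c=1-3\log\sum_ip_i^{2/3}$.
\item \emph{Independent erasure noise.} With erasure probability $\epsilon$, we have $H_2/c=1-2\log(1+\epsilon)$, whereas $H_1/c=1-2\epsilon$. For $k=b$, $f=0$ and $0<\epsilon<1/2$, the decoding exponent is
\begin{equation}
 \max\Big\{1,\ \frac1{2\log((1-\epsilon)/\epsilon)}\Big\}.
\end{equation}
It leaves the value $1$ at $\epsilon=\sqrt2-1$ and diverges as $\epsilon\to1/2$.
\end{itemize}

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:tests} converts the entropies into operators. The decoder is analyzed in Section~\ref{sec:pup}, and the lower bounds are proved in Section~\ref{sec:plow}.

\subsection{Proofs: the test operators}\label{sec:tests}

\begin{lemma}\label{lem:tests}
Let $p\ge1$ and $t\in(0,1)$.
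\begin{enumerate}
\item[(a)] There is $\tilde h>0$ on $(C'D)^{\otimes p}$ with $\Tr_{C'}\tilde h\le\bI$ and $\Tr[\rho^{\otimes p}\tilde h^{-t}]\le\mathrm{poly}(p)\,2^{-ptH_{1/(1-t)}}$.
\item[(b)] There is $Y\ge0$ on $(C'E)^{\otimes p}$ with $\Tr_{C'}Y^2\le\bI$ and $\Tr[\rho^{\otimes p}Y]\ge2^{-pH_2/2}/\mathrm{poly}(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the pinching method of~\cite{HT}. Let $S=D$ or $E$, and put $v=(p+1)^{d_S^2}$. There is a permutation-invariant state $\sigma$ on $S^{\otimes p}$, with at most $v$ distinct eigenvalues, such that every permutation-invariant state is at most $v\sigma$~\cite[Lemma~1]{HT}. A hat denotes pinching by the eigenspaces of $\bI\otimes\sigma$. Put
\begin{equation}
 \varrho=(\rho^{C'S})^{\otimes p},\qquad \Lambda=\hat\varrho\,\sigma^{-1},\qquad
 Z=\sigma^{\frac{1-\alpha}{2\alpha}}\varrho\,\sigma^{\frac{1-\alpha}{2\alpha}},\qquad
 Q_\alpha=\Tr\hat Z^\alpha .
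\end{equation}
With powers taken on supports, $Q_\alpha=\Tr[\sigma\Lambda^\alpha]=\Tr[\varrho\Lambda^{\alpha-1}]$. The top eigenspace of $\Tr_{C'}\Lambda^\alpha$ is permutation invariant. Comparing its completely mixed state with $\sigma$ gives $\Tr_{C'}\Lambda^\alpha\le vQ_\alpha\bI$.

For (a), take $S=D$, $\alpha=1/(1+t)$ and
\begin{equation}
 \tilde h=\frac{\Lambda^\alpha+Q_\alpha\,\pi^{C'}\otimes\bI}{(v+1)Q_\alpha}.
\end{equation}
This is a function of $\Lambda$, and $\alpha t=1-\alpha$, so $\Tr[\varrho\tilde h^{-t}]\le(v+1)^tQ_\alpha^{1+t}$. Pinching is an average of at most $v$ unitary conjugations, and $X\mapsto\Tr X^\alpha$ is subadditive on positive operators. Hence $Q_\alpha\le v\Tr Z^\alpha\le v\,2^{p(1-\alpha)H_\alpha(C'|D)}$. The claim follows from $(1+t)(1-\alpha)=t$ and Eq.~\eqref{eq:dual}.

For (b), take $S=E$, $\alpha=2$ and $Y=\Lambda/\sqrt{vQ_2}$. Then $\Tr[\varrho Y]=\sqrt{Q_2/v}$. The pinching inequality $\hat Z\ge Z/v$ gives $Q_2=\Tr[Z\hat Z]\ge\Tr[Z^2]/v\ge2^{-pH_2}/v$.
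\end{proof}

Now put $h=\min\{1,\theta2^{-p(k-b)}\tilde h\}$, by functional calculus. The first two conditions in Eq.~\eqref{eq:h} hold because $q2^{-c}=2^{k-b}$. Moreover,
\begin{equation}
 \Tr[\rho^{\otimes p}h^{-t}]\le1+\theta^{-t}\,\mathrm{poly}(p)\,2^{-pt(H_{1/(1-t)}-k+b)},
\end{equation}
which is at most $2$ for a large enough constant $p$.

\subsection{Proofs: the sequential decoder}\label{sec:pup}

Fix $x$. All bounds in this section are uniform in $x$.

\subsubsection{The correct path and the wrong paths}

The decoder touches only the first $\ell_*=\lceil m/p\rceil+w$ blocks. After correct guesses for all of them, their systems $C'DE$ are in a tensor power of $\ket\rho$. In that state, the commuting observables $h_i$ define i.i.d.\ random variables $\gamma_i\in(0,1]$ with $\bE\gamma_i^{-t}\le2$. We write $\bE$ for the average over $\gamma$, and $\bE_U$ for the average over the unitaries.

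For a real function $g$ of $\gamma$, define
\begin{equation}
 \varphi_\ell[g]=\ket{x_1\cdots x_\ell}\otimes G_{\ell+1,x_{\ell+1}}^\dag\cdots G_{\ell_*,x_{\ell_*}}^\dag\;g(h_1,\dots,h_{\ell_*})\;G_{\ell_*,x_{\ell_*}}\cdots G_{1,x_1}\psi_x .
\end{equation}
This vector is linear in $g$ and does not depend on the unitaries of the first $\ell$ blocks. We have $\varphi_0[1]=\psi_x$ and
\begin{equation}\label{eq:phi}
 \|\varphi_\ell[g]\|^2=\bE g^2,\qquad \sE_\ell^\dag\varphi_\ell[g]=\varphi_{\ell-1}[g],\qquad h_i\varphi_\ell[g]=\varphi_\ell[\gamma_ig]\quad(i\le\ell).
\end{equation}
For $i<\ell$, the paths whose first wrong guess is in block $i+1$ contribute
\begin{equation}
 \chi_{i,\ell}[g]=\sE_\ell\cdots\sE_{i+2}\big(\sE_{i+1}\varphi_i[g]-\varphi_{i+1}[g]\big).
\end{equation}
The vectors $\varphi_\ell,\chi_{0,\ell},\dots,\chi_{\ell-1,\ell}$ are supported on disjoint sets of guesses. They therefore remain orthogonal when any of the weights is applied. For $j\le i$, we also have $h_j\chi_{i,\ell}[g]=\chi_{i,\ell}[\gamma_jg]$.

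\begin{lemma}[Weight of the wrong paths]\label{lem:wrong}
Suppose that $pw4^{-n}\le(\theta q^{-p})^w$. For $1\le\ell-i\le w$,
\begin{equation}
 \bE_U\big\|(h_{i+1}\cdots h_\ell)^{1/2}\chi_{i,\ell}[g]\big\|^2\le2q^p\theta^{\ell-i-1}\,\bE g^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $W$ be the product of the $U_j^*$ in blocks $i+1,\dots,\ell$. Apart from the guess registers, the component of $\chi_{i,\ell}[g]$ on a path $y$ is $\Delta\varphi_\ell[g]$, where $\Delta=W(yx)W^\dag$ and the Pauli operators $y,x$ are restricted to these blocks. The vector $\varphi_\ell[g]$ is independent of $W$. Since $h_{i+1}\le\bI$, it suffices to bound the operator $\bE_U[\Delta^\dag h_{i+2}\cdots h_\ell\Delta]$.

This is a second moment, so we may take Clifford unitaries. Apply Lemma~\ref{lem:spread} from the first step at which $y$ and $x$ differ. Conjugation by a uniform Pauli operator replaces each $h_j$ by $\Tr_{C'}[\pi h_j]$. By Eq.~\eqref{eq:h}, the operator is thus at most
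\begin{equation}
 (\theta q^{-p})^{\ell-i-1}+pw4^{-n}\le2(\theta q^{-p})^{\ell-i-1}.
\end{equation}
There are at most $q^{p(\ell-i)}$ paths.
\end{proof}

\subsubsection{Action of the walk}

We now number the blocks relative to the current stage. The guesses for earlier blocks are held in the output registers, and functions of $\gamma$ may still depend on all blocks. Inside square brackets, the weights~\eqref{eq:weights} stand for the functions obtained by replacing $h_i$ with $\gamma_i$. Define
\begin{equation}
 z_i=\sum_{\ell=i+1}^wr_\ell,\qquad z=z_0,\qquad \tau=z^{-1/2}\sum_{\ell=1}^w\lambda^{\ell/2}r_\ell .
\end{equation}
These functions of $\gamma$ do not depend on the scale, and $z\ge1/\lambda$. We call $\gamma$ \emph{regular} for this stage if $\gamma_1\cdots\gamma_w\ge\lambda^{-w/4}$. In that case $z_i\le\lambda^{w/4-i}$.

\begin{lemma}[One walk]\label{lem:walk}
Assume the hypothesis of Lemma~\ref{lem:wrong}. Let $a$ be a function of $\gamma$ with $|a|\le1$ that vanishes unless $\gamma$ is regular, and put $g=a\sqrt r/(r+z)$. The walk at scale $r$ transduces each of the vectors
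\begin{equation}\label{eq:two}
 \varphi_0[a]\qquad\text{and}\qquad\varphi_0\Big[a\,\frac{r-z}{r+z}\Big]+2\sum_{\ell=1}^w\varphi_\ell\big[g\,r_\ell^{1/2}\big]
\end{equation}
to the other. Over $U$, the root-mean-square error is $O(2^{-w})$, and the mean cost is
\begin{equation}\label{eq:cost}
 O\Big(\bE\Big[a^2\,\frac{\sqrt{rz}}{r+z}\,\tau\Big]\Big).
\end{equation}
\end{lemma}

\begin{proof}
We construct two vectors, corresponding to a current and a voltage.

For the current, insert $\xi=\varphi_\ell[g]$ into Eq.~\eqref{eq:S} at every level. Call the public and private parts of the result $o^+$ and $e^+$. By construction, $S$ fixes $o^+\oplus e^+$. The weight $\kappa_{\ell-1}$ commutes with $\sE_\ell$, so Eq.~\eqref{eq:phi} gives $W_\ell^\dag v_\ell=u_{\ell-1}$. Hence $O$ fixes $e^+$.

For the voltage, put $\vartheta_w=0$ and
\begin{equation}
 \vartheta_\ell=\varphi_\ell[gz_\ell]+\sum_{i=0}^{\ell-1}\chi_{i,\ell}[gz_i]\qquad(0\le\ell<w).
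\end{equation}
Define $o^-\oplus e^-$ by
\begin{equation}
 o_\ell=r_\ell^{-1/2}(\vartheta_\ell-\sE_\ell\vartheta_{\ell-1}),\qquad
 u_\ell=-\kappa_\ell^{1/2}\vartheta_\ell,\qquad
 v_{\ell+1}=W_{\ell+1}\kappa_\ell^{1/2}\vartheta_\ell,
\end{equation}
where the term $\sE_0\vartheta_{-1}$ is absent. Each triple is orthogonal to the subspace~\eqref{eq:S}, so $S$ negates $o^-\oplus e^-$. By Eq.~\eqref{eq:O}, $O$ negates $e^-$. It follows that $SO$ transduces $o^+\pm o^-$ to $o^+\mp o^-$ exactly, with catalyst $e^+\mp e^-$.

We next identify the public parts. The definition of $\chi$ gives
\begin{equation}
 \sE_\ell\vartheta_{\ell-1}=\varphi_\ell[gz_{\ell-1}]+\sum_{i<\ell}\chi_{i,\ell}[gz_i].
\end{equation}
Since $z_{\ell-1}-z_\ell=r_\ell$, we obtain $o^-_\ell=-o^+_\ell$ for $1\le\ell<w$. At the two ends,
\begin{equation}
 o_0^-=\varphi_0[gz/\sqrt r],\qquad o_w^-=-o_w^+-\zeta,\qquad \zeta=r_w^{-1/2}\sum_{i<w}\chi_{i,w}[gz_i].
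\end{equation}
Thus $o^++o^-$ and $o^+-o^-$ differ from the two vectors~\eqref{eq:two} by $-\zeta$ and $\zeta$, and the error is at most $2\|\zeta\|$. We have $g^2\le1/z\le\lambda$. Lemma~\ref{lem:wrong} and regularity give
\begin{equation}
 \bE_U\|\zeta\|^2=O\Big(\sum_{i<w}\lambda^w\theta^{w-i}\lambda^{w/2-2i}\Big)
 =O\Big(\lambda^{-w/2}\sum_{i<w}(\theta\lambda^2)^{w-i}\Big)=O(4^{-w}).
\end{equation}

It remains to bound the cost, which is $\|e^+\|^2+\|e^-\|^2$. We have
\begin{equation}
 \|e^+\|^2=(1+q^p)\sum_{i<w}\bE[g^2/\kappa_i],\qquad \|e^-\|^2=2\sum_{\ell<w}\|\kappa_\ell^{1/2}\vartheta_\ell\|^2 .
\end{equation}
Write $\kappa_\ell=\kappa_i\lambda^{(\ell-i)/2}h_{i+1}\cdots h_\ell$ and apply Lemma~\ref{lem:wrong} to each $\chi_{i,\ell}$. The sum over $\ell$ is geometric with ratio $\theta\sqrt\lambda<1/2$, so $\bE_U\|e^-\|^2=O(\sum_{i<w}\bE[g^2\kappa_iz_i^2])$. Now $1\le\bar h_i^{-1}\le\bar h_{i+1}^{-1}\le\lambda^{i+1}z_i$ and $z_i\le z$. Therefore
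\begin{equation}
 g^2\big(\kappa_i^{-1}+\kappa_iz_i^2\big)\le g^2\lambda^{1+i/2}z_i\,\frac{r+z}{\sqrt r}=\lambda a^2\frac{\sqrt r}{r+z}\,\lambda^{i/2}z_i .
\end{equation}
Finally, $\sum_{i<w}\lambda^{i/2}z_i\le\sum_{\ell\ge1}\lambda^{\ell/2}r_\ell=\sqrt z\,\tau$, which proves Eq.~\eqref{eq:cost}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:up}}

We first bound a moment of $\tau$. Since $r_\ell\le z$, $z\ge1/\lambda$ and $s<t<2s\le1$, we have $r_\ell^{2s}z^{-s}\le r_\ell^tz^{s-t}\le\lambda r_\ell^t$. Subadditivity of the power $2s$ gives
\begin{equation}\label{eq:moment}
 \bE\tau^{2s}\le\lambda\sum_{\ell=1}^w\lambda^{s\ell}\,\bE r_\ell^t\le\lambda\sum_{\ell\ge1}(2\lambda^{s-t})^\ell\le\lambda .
\end{equation}
By Markov's inequality, $\gamma$ fails to be regular for a given stage with probability at most $2^w\lambda^{-tw/4}\le2^{-w}$.

Let $\tau_j$ be the value of $\tau$ for stage $j$, and put $\tau_*=(32\lambda m/\delta)^{1/(2s)}\ge m$. Let $a_*$ be the indicator of the event that $\gamma$ is regular for all stages and $\sum_j\tau_j\le\tau_*$. Equation~\eqref{eq:moment}, subadditivity and Markov's inequality yield
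\begin{equation}\label{eq:bad}
 \|\psi_x-\varphi_0[a_*]\|^2=\Pr[a_*=0]\le m2^{-w}+\delta/32 .
\end{equation}

Consider a stage that starts from $\varphi_0[a_*]$. We follow the vectors given by Lemma~\ref{lem:walk}. In part~1, the branch with no flag is always of the form $\varphi_0[a]$, and each walk multiplies $a$ by $(r-z)/(r+z)$. For regular $\gamma$, some scale lies within a factor of two of $z$, so every sweep reduces $|a|$ by a factor of at least three. All flagged branches carry the correct first guess $x_1$. The copying in part~2 therefore writes $x_1$ and leaves the rest of the state unchanged, up to an error of $2\cdot3^{-w}$. The reversed walks return the rest to $\varphi_0[a_*]$, by the other direction of Lemma~\ref{lem:walk}. Part~3 then produces $\varphi_1[a_*]$, which is the starting vector of the next stage.

The sum of $\sqrt{rz}/(r+z)$ over all powers of two $r$ is bounded by an absolute constant. As $a^2$ decays geometrically with the sweeps, the mean cost of stage $j$ is $O(\bE[a_*(1+\tau_j)])$. The mean total cost is thus $O(\tau_*)$, with a constant independent of $w$. There are $O(mw^2)$ walks, so the total error has root mean square $O(mw^22^{-w})$.

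Choose $N=O(\tau_*/\delta)$ so that the first term of Eq.~\eqref{eq:trans} has root mean square at most $\sqrt\delta/4$. Then choose $w=O(\log(m/\delta))$ so that the same holds for the second term and $m2^{-w}\le\delta/32$. For large $K$, the assumptions on $n$ and $L$ imply the hypothesis of Lemma~\ref{lem:wrong} and $L\ge p\ell_*$. With Eq.~\eqref{eq:bad}, the final state is within root-mean-square distance $3\sqrt\delta/4$ of a vector whose output registers are all correct. Section~\ref{sec:red} gives $\Fid\ge1-\delta$.

To implement Eq.~\eqref{eq:O}, extend $W_\ell$ to a unitary consisting of Hadamard gates on a zeroed guess register and a controlled $G_{\ell,y}$. Undo this unitary on the component $v$, swap $u$ and $v$ if the guess register is zero, and redo the unitary. The index of each call can be computed from the register that labels the private spaces. Hence $\bigoplus_jO_j$, including the unitaries of part~3, takes at most $3p$ calls. This gives $T\le3pN$, and $1/(2s)=\beta/(2\beta-2)$. Apart from its controls, each $S_j$ acts on $O(w)$ qubits, so it can be synthesized with $2^{O(w)}$ gates. All remaining operations are controlled swaps, copies and preparations of polynomial size. \qed

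\subsection{Proofs: the lower bounds}\label{sec:plow}

\subsubsection{Progress per call}

Fix $m,L,T$ and an integer $w\ge1$. In this section, $o(1)$ refers to $n\to\infty$ and is uniform over decoders. Divide the first $J(w+1)$ steps, where $J=\lfloor m/(w+1)\rfloor$, into $J$ \emph{windows} of $w$ steps, each followed by one further step called its \emph{exit}.

We purify the decoder to an isometry $\cA=\cA_T\mathsf O\cA_{T-1}\cdots\mathsf O\cA_0$, where $\mathsf O$ is a call and the $\cA_j$ do not depend on $U$. Write $R=R_1\cdots R_m$, and let $\Pi$ project onto $\ket\Phi^{RR'}$.

Let $\Omega(U)$ be the pure state after the $L$ steps, before any noise. For a fixed linear map $V$ from $C_1\cdots C_L$ to $D_1\cdots D_L$ and an environment $E$, we call $\Psi=V\Omega$ an \emph{output vector}. We do not require $V$ to be an isometry. For vectors that depend on $U$, we use
\begin{equation}
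 (\Psi',\Psi)=\bE_U\langle\Psi'(U)|\Psi(U)\rangle,\qquad \|\Psi\|^2=(\Psi,\Psi),\qquad \cF(\Psi',\Psi)=(\cA\Psi',\Pi\cA\Psi).
\end{equation}
Then $|\cF(\Psi',\Psi)|\le\|\Psi'\|\|\Psi\|$. For $V=V_\cN^{\otimes L}$, we have $\Fid=\cF(\Psi,\Psi)$.

An \emph{observable of window $i$} is a finite sum $\Gamma_i=\sum_aX_{ia}\otimes Y_{ia}$. The $Y_{ia}$ are Hermitian operators on $RE$ that do not depend on $n$ or $U$. The $X_{ia}$ are Hermitian operators on $M$, of norm at most one, that depend only on the unitaries in the window. The vector $\Gamma_i\Psi$ is defined by inserting $X_{ia}$ just before the exit of the window, applying $Y_{ia}$, and summing over $a$. We put $\Gamma\Psi=\sum_i\Gamma_i\Psi$. The vector $\tilde\Gamma\Psi$ is defined in the same way from $\Psi\otimes\ket\Phi^{\tilde R\tilde R'}$, with the operators $Y_{ia}$ acting on a fresh copy $\tilde R$ in place of $R$.

\begin{lemma}[Progress per call]\label{lem:prog}
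Suppose that $\|\Tr_M[\pi^M\Gamma_i^2]\|\le\nu^2+o(1)$ in probability, for each $i$. For all output vectors $\Psi$ and $\Psi'$,
\begin{equation}
 |\cF(\Psi',\Gamma\Psi)|\le\big(\|\tilde\Gamma\Psi'\|+4T\nu\|\Psi'\|\big)\|\Psi\|+o(1).
\end{equation}
\end{lemma}

\begin{proof}
We express the insertion of $X_{ia}$ as a derivative with respect to the exit unitary, in a direction that calls can barely detect.

\emph{The derivative.} Fix a basis vector $\ket y$ of the final memory, and put $\Psi^y=\bra y\Psi$. Let $\cS_L$ be the span of $\ket y$. Recursively, let $\cS_{j-1}$ be the smallest subspace of $M$ such that $\cS_{j-1}\otimes I_j$ contains $U_j^\dag(\cS_j\otimes C_j)$. Then $\dim\cS_j\le4^{cL}$, and $\cS_j$ depends only on $U_{j+1},\dots,U_L$. For an exit $e$, let $P$ be the projector onto $U_e^\dag(\cS_e\otimes C_e)$, and let $P^\perp=\bI-P$. By construction,
\begin{equation}\label{eq:absorb}
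 \bra yU_L\cdots U_e=\bra yU_L\cdots U_eP .
\end{equation}
For $X=X_{ia}$, with $e$ the exit of window $i$, define
\begin{equation}
 \xi_{ia}=X-P^\perp XP^\perp=PX+P^\perp XP,\qquad
 \partial_{ia}\phi(U)=-\mathrm i\,\frac{d}{d\varepsilon}\,\phi(\dots,U_e\exp(\mathrm i\varepsilon\xi_{ia}),\dots)\Big|_{\varepsilon=0}.
\end{equation}

We claim that $\bE_U\partial_{ia}\phi=0$ for every smooth function $\phi$. Condition on all unitaries except $U_e$. Right multiplication by $\exp(\mathrm i\varepsilon X)$ preserves the Haar measure. Given also $P$, the unitary $U_e$ is uniform among those that map the range of $P$ onto $\cS_e\otimes C_e$. Hence right multiplication by $\exp(\mathrm i\varepsilon P^\perp XP^\perp)$ preserves the measure too. The derivative $\partial_{ia}$ is the difference of the derivatives along these two flows, which proves the claim.

Put $\cD=\sum_{i,a}Y_{ia}\partial_{ia}$. Equation~\eqref{eq:absorb} and $P\xi_{ia}=PX_{ia}$ imply $\cD\Psi^y=(\Gamma\Psi)^y$.

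\emph{The derivative of a call.} The operator $\cD\mathsf O=\sum_{i,a}Y_{ia}\otimes\partial_{ia}\mathsf O$ is block diagonal in the control register of the call. Only blocks that address an exit are nonzero. Up to unitary factors, such a block is
\begin{equation}
 \sum_a\xi_{ia}\otimes Y_{ia}=P\Gamma_i+P^\perp\Gamma_iP,
\end{equation}
or the same expression with $P$ and all $X_{ia}$ transposed. The displayed operator has norm at most $2\|P\Gamma_i^2P\|^{1/2}$. Given the other unitaries, $P$ is a uniformly random projector of bounded rank in dimension $2^{n+c}$. Consequently,
\begin{equation}
 \|PX_{ia}X_{ia'}P-\tr(X_{ia}X_{ia'})P\|\to0
\end{equation}
in probability, uniformly in $y$. So $\|P\Gamma_i^2P\|\le\nu^2+o(1)$ in probability. Transposition leaves $\tr(X_{ia}X_{ia'})$ unchanged, so the same argument covers the other blocks. Thus $\|\cD\mathsf O\|\le2\nu+o(1)$ in probability. This norm is also bounded by a constant independent of $n$.

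The $Y_{ia}$ commute with every factor of $\cA$. The product rule gives
\begin{equation}\label{eq:leib}
 \cD(\cA\Psi^y)=\cA(\Gamma\Psi)^y+\mathcal B^y\Psi^y,\qquad \|\mathcal B^y\|\le T\|\cD\mathsf O\| .
\end{equation}
For every $U$, the marginal of $\Omega$ on $MC_1\cdots C_L$ is at most $2^{fL}\pi$. Hence $2^n\|\Psi^y(U)\|^2$ is bounded independently of $n$, $y$ and $U$, and
\begin{equation}\label{eq:rem}
 \Big\|\sum_y\ket y\,\mathcal B^y\Psi^y\Big\|\le2T\nu\|\Psi\|+o(1).
\end{equation}
From now on, $\partial_{ia}$ and $\cD$ act on each $y$-component with the corresponding projectors $P$.

\emph{Integration by parts.} Apply the claim to $\phi=\langle\cA\Psi'^y|\Pi Y_{ia}|\cA\Psi^y\rangle$ and sum over $y,i,a$. With $\zeta_{ia}=\partial_{ia}(\cA\Psi')$, this gives
\begin{equation}\label{eq:ibp}
 \big(\cA\Psi',\Pi\,\cD(\cA\Psi)\big)=\Big(\sum_{i,a}Y_{ia}\Pi\zeta_{ia},\ \cA\Psi\Big).
\end{equation}
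By Eqs.~\eqref{eq:leib} and~\eqref{eq:rem}, the left-hand side is within $2T\nu\|\Psi'\|\|\Psi\|+o(1)$ of $\cF(\Psi',\Gamma\Psi)$.

For the right-hand side, note that $\Pi\zeta_{ia}\otimes\ket\Phi^{\tilde R\tilde R'}$ is invariant under exchanging $RR'$ with $\tilde R\tilde R'$. Let $\tilde Y_{ia}$ be $Y_{ia}$ acting on $\tilde RE$. It commutes with $\Pi$, so
\begin{equation}
 \Big\|\sum_{i,a}Y_{ia}\Pi\zeta_{ia}\Big\|=\Big\|\Pi\sum_{i,a}\tilde Y_{ia}\big(\zeta_{ia}\otimes\ket\Phi^{\tilde R\tilde R'}\big)\Big\|\le\|\tilde\Gamma\Psi'\|+2T\nu\|\Psi'\|+o(1).
\end{equation}
In the last step we dropped $\Pi$ and used Eqs.~\eqref{eq:leib} and~\eqref{eq:rem} with $\tilde Y_{ia}$. The Cauchy--Schwarz inequality in Eq.~\eqref{eq:ibp} completes the proof.
\end{proof}

We build observables from the following operators. Let $W$ be the product of the unitaries in a window. For $P\in\cG^w$, expand
\begin{equation}
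 WPW^\dag=\sum_QX_{P,Q}\otimes Q,
\end{equation}
where $Q$ runs over the Pauli operators on the $w$ outputs $C$ of the window. Each $X_{P,Q}$ is Hermitian and has norm at most one. Let $\bar P$ be the conjugate of the $A$-part of $P$, acting on the references of the window. Let $\cG_*$ consist of those $P\in\cG^w$ that are not the identity on the first system $A$, so that $|\cG_*|\ge\frac34q^w$. For $P\in\cG_*$ and $P'\in\cG^w$,
\begin{equation}\label{eq:gram}
 \tr(X_{P,Q}X_{P',Q'})\to4^{-cw}\delta_{PP'}\delta_{QQ'}\quad\text{in probability.}
\end{equation}

To see this, compute the mean with Clifford unitaries. If $P\ne P'$, the trace vanishes unless $WPP'W^\dag$ is trivial on $M$. By Lemma~\ref{lem:spread}, applied from the first step at which they differ, this has probability $o(1)$. If $P=P'$, the trace is $\delta_{QQ'}$ times the indicator that the $C$-part of $WPW^\dag$ is $Q$, an event of probability $4^{-cw}+o(1)$. Finally, the trace is a Lipschitz function of the unitaries in the Hilbert--Schmidt norm, with a constant bounded in $n$. It therefore concentrates around its mean under the Haar measure~\cite{Meckes}. The same Clifford computation gives $\bE_U|\tr X_{P,Q}|^2\to0$ for every $P\ne\bI$.

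\subsubsection{Proof of Theorem~\ref{thm:cut}}

Take $Y$ from Lemma~\ref{lem:tests}(b) with $p=w$, and expand it as $Y=\sum_Q(Q^*)^{C'}\otimes Y_Q^E$. In each window, use the observable
\begin{equation}
 \Gamma_i=\sum_{P\in\cG_*}\sum_QX_{P,Q}\otimes\bar P\otimes Y_Q ,
\end{equation}
where $Y_Q$ acts on the environments of that window. We have $\sum_QY_Q^2=2^{-cw}\Tr_{C'}Y^2$. By Eq.~\eqref{eq:gram}, Lemma~\ref{lem:prog} applies with
\begin{equation}
 \nu^2=|\cG_*|\,8^{-cw}.
\end{equation}

The inputs and references of a window are in the state $2^{-(c+k)w}\sum_{P\in\cG^w}P\otimes\bar P$. If the memory enters in the state $\pi$, then the memory, references and environments leave in the state
\begin{equation}
 \omega=2^{-n-(c+k)w}\sum_{P\in\cG^w}\sum_QX_{P,Q}\otimes\bar P\otimes\bar\cN^{\otimes w}(Q),
\end{equation}
where $\bar\cN$ is the complementary channel. Put $\mu_n=\bE_U\Tr[\omega\Gamma_i]$. Since $\Tr[\rho^{\otimes w}Y]=2^{-cw}\sum_Q\Tr[\bar\cN^{\otimes w}(Q)Y_Q]$, Eq.~\eqref{eq:gram} gives $\mu_n\to\mu=|\cG_*|4^{-cw}\Tr[\rho^{\otimes w}Y]$. Hence
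\begin{equation}\label{eq:ratio}
 \frac\mu\nu=\big(|\cG_*|2^{-cw}\big)^{1/2}\Tr[\rho^{\otimes w}Y]\ge\frac{2^{w(k-b-H_2)/2}}{\mathrm{poly}(w)} .
\end{equation}
We also have $\mu\ge2^{-O(w)}$. Moreover, $\|\Gamma_i\|\le2^{O(w)}$ for all $U$, because $\|Y\|^2\le\Tr Y^2\le d_E^w$.

Let $\Psi=V_\cN^{\otimes L}\Omega$. The vectors $(\Gamma_i-\mu_n)\Psi$ are mutually orthogonal. Indeed, in the inner product for $i<j$, average first over the exit that precedes window $j$. This replaces the memory by $\pi$, uncorrelated with all other systems. The inner product then contains the factor $\bE_U\Tr[\omega(\Gamma_j-\mu_n)]=0$. The vectors $\tilde\Gamma_i\Psi$ are mutually orthogonal for the same reason, since $\bar P$ is traceless for $P\in\cG_*$. Thus
\begin{equation}
 \|\Gamma\Psi-J\mu_n\Psi\|\le2^{O(w)}\sqrt J,\qquad\|\tilde\Gamma\Psi\|\le2^{O(w)}\sqrt J .
\end{equation}
Lemma~\ref{lem:prog} with $\Psi'=\Psi$ now gives $J\mu\Fid\le2^{O(w)}\sqrt J+4T\nu+o(1)$. By Eq.~\eqref{eq:ratio},
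\begin{equation}
 \Fid\le\frac{2^{O(w)}}{\sqrt J}+\mathrm{poly}(w)\,\frac TJ\,2^{-w(k-b-H_2)/2}+o(1).
\end{equation}
Taking $w=1$ proves (i). For (ii), take $w=\lfloor\varepsilon\log m\rfloor$, with a constant $\varepsilon>0$ so small that the first term is at most $m^{-1/4}$ for large $m$. The second term is then at most $T\,m^{-1-\varepsilon(k-b-H_2)/2}\,\mathrm{polylog}(m)$, and any sufficiently small $\eta$ works. \qed

\subsubsection{Proof of Theorem~\ref{thm:deg}}

We show that, among many windows, one behaves as though its outputs had been discarded.

Put $s=1-1/\beta$ and $\alpha=1/(1+s)$, and write $\rho$ for $\rho^{C'D}$. Since $f=0$, we have $c+k-b=2k$. By the assumption $k-b>\bar H_\beta$, there is a full-rank state $\sigma^D$ such that $\varsigma=\pi^{C'}\otimes\sigma^D$ satisfies
\begin{equation}
 \frac1{\alpha-1}\log\Tr[\rho^\alpha\varsigma^{1-\alpha}]<2k .
\end{equation}
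Diagonalize $\rho=\sum_u\rho_u\ket u\bra u$ and $\varsigma=\sum_v\varsigma_v\ket v\bra v$. The Nussbaum--Szko\l a distributions~\cite{NS} are $P_1(u,v)=\rho_u|\langle u|v\rangle|^2$ and $P_2(u,v)=\varsigma_v|\langle u|v\rangle|^2$. Let $P_*$ be the distribution proportional to $P_1^\alpha P_2^{1-\alpha}$, and let $d_j$ be the relative entropy of $P_*$ with respect to $P_j$. Then $\alpha d_1+(1-\alpha)d_2=-\log\Tr[\rho^\alpha\varsigma^{1-\alpha}]$, so
\begin{equation}\label{eq:d}
 d_1<s(2k-d_2).
\end{equation}

Now let $u$ and $v$ label the product eigenvectors for $w$ copies. By the law of large numbers under $P_*$, there is a set $\mathcal T$ of pairs $(u,v)$ such that
\begin{equation}
 \epsilon:=P_1^{\otimes w}(\mathcal T)\ge2^{-wd_1-o(w)},\qquad \rho_u/\varsigma_v\le2^{w(d_2-d_1)+o(w)}\ \text{ on }\mathcal T,
\end{equation}
where $o(w)$ refers to $w\to\infty$. Define
\begin{equation}
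 Z_1=\frac1\epsilon\sum_{(u,v)\in\mathcal T}\sqrt{\rho_u}\,\ket v\langle v|u\rangle\bra u,\qquad
 Z_2=\frac1\epsilon\sum_{(u,v)\in\mathcal T}\frac{\rho_u}{\sqrt{\varsigma_v}}\,\ket u\langle u|v\rangle\bra v .
\end{equation}
Suppressing the tensor powers of $\rho$ and $\varsigma$, we have
\begin{equation}\label{eq:Z}
 Z_1\rho^{1/2}=\varsigma^{1/2}Z_2^\dag,\qquad \Tr[Z_1\rho^{1/2}]=1,\qquad \|Z_1\|_2^2=1/\epsilon,\qquad \|Z_2\|_2^2\le2^{wd_2+o(w)} .
\end{equation}

Take the environment to be a copy of $C'D$. An operator $Z$ on $C'D$ determines a map $V_Z$ through $V_Z\ket\Phi^{CC'}=\sum_jZ\ket j\otimes\ket j^E$. In particular, $V_{\rho^{1/2}}$ is a Stinespring isometry of $\cN$. The marginal of $\Omega$ on $C_1\cdots C_L$ averages to $\pi$, so $(V_{Z'}\Omega,V_Z\Omega)=\Tr[ZZ'^\dag]$. Neither $\cA$ nor $\Pi$ acts on $E$, so $\cF(V_{Z'}\Omega,V_Z\Omega)$ depends on $Z$ and $Z'$ only through $ZZ'^\dag$.

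Let $\Psi_i[Z]$ be the output vector with $Z$ in window $i$ and $\rho^{1/2}$ in all other steps. The true output is $\Psi=\Psi_i[\rho^{1/2}]$. By Eq.~\eqref{eq:Z}, the vectors $\Psi_i[Z_1]-\Psi$ are mutually orthogonal and have squared norm at most $1/\epsilon$. The average of the $\Psi_i[Z_1]$ is therefore within $(J\epsilon)^{-1/2}$ of $\Psi$. Using the first identity in Eq.~\eqref{eq:Z}, we obtain
\begin{equation}\label{eq:mix}
 \Fid\le(J\epsilon)^{-1/2}+\max_i\big|\cF(\Psi,\Psi_i[Z_1])\big|
 =(J\epsilon)^{-1/2}+\max_i\big|\cF(\Psi_i[Z_2],\Psi_i[\varsigma^{1/2}])\big| .
\end{equation}

The map $V_{\varsigma^{1/2}}$ moves $C$ into the environment and prepares $\sigma$ on $D$. For one window $i$, take the projector
\begin{equation}
 \Gamma_i=W\big(\ket\Phi\bra\Phi^{AR}\big)^{\otimes w}W^\dag=4^{-kw}\sum_{P\in\cG^w}\sum_QX_{P,Q}\otimes\bar P\otimes Q,
\end{equation}
with $Q$ acting on the environment's copy of $C$. Set the observables of the other windows to zero. Then $\Gamma\Psi_i[\varsigma^{1/2}]=\Psi_i[\varsigma^{1/2}]$. Since $\Gamma_i^2=\Gamma_i$ and $\tr X_{P,Q}\to0$ for $P\ne\bI$, Lemma~\ref{lem:prog} applies with $\nu=2^{-kw}$. The expectation of $\Gamma_i$ in a completely mixed reference is $4^{-kw}\bI$, so $\|\tilde\Gamma\Psi_i[Z_2]\|=2^{-kw}\|Z_2\|_2$. Equations~\eqref{eq:Z} and~\eqref{eq:mix} now give
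\begin{equation}
 \Fid\le J^{-1/2}\,2^{wd_1/2+o(w)}+(1+4T)\,2^{-w(2k-d_2)/2+o(w)}+o(1).
\end{equation}
By Eq.~\eqref{eq:d}, we can choose $d$ with $d_1<d<s(2k-d_2)$. Take $w=\lfloor(\log m)/d\rfloor$. The first term is then at most a negative power of $m$. So is the second when $T\le m^{1/(2s)+\eta}$ and $\eta$ is small, because $(2k-d_2)/(2d)>1/(2s)$. Decreasing $\eta$ if necessary proves the theorem. \qed

\section{Summary and outlooks}\label{sec:sum}

We have shown that a stream of quantum information passing through a random scrambler can be decoded with polynomially many calls at every rate below the coherent information of the uniform input, for any known memoryless noise. For Haar-random unitaries and a large memory, linear cost ends at the conditional collision entropy. For heralded Pauli noise and encoders without ancillas, the R\'enyi entropies of orders between $1$ and $2$ give the exact degree of the polynomial.

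Several questions remain. Our linear bound counts calls that address the steps in superposition, and for the total number of gates we have proved only a polynomial bound. The lower bounds take the memory to be large compared with the message, and we do not know whether they hold for a memory of logarithmic size. We have not determined whether linear cost is possible at $k-b=H_2$. For general channels, the degree above the cutoff rate is also open, since the upper bound involves the sandwiched entropy and the lower bound involves the Petz entropy.

Finally, our unitaries are independent from step to step. It would be interesting to know whether the same threshold holds when a single chaotic Hamiltonian generates all the steps, as it would for a black hole with a steady inflow of matter.

\end{document}
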